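\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Pz}{\mathrm{P}_{0}}
\newcommand{\Ez}{\mathrm{E}_{0}}
\newcommand{\cov}{\mathrm{cov}_{0}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Two-sided run length bounds for two-phase charts of rank $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a $p$-value chart can run in control when every monitored
sample, of size $n$, is compared by a rank test with the same reference
sample, of size $m$. The observations are assumed independent with a common
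continuous distribution. Let $\alpha$ be the attained false-alarm rate and
let $M=(m+1)/n$. We prove that, for every rank test, the false-alarm rate
given the reference sample is dominated in convex order by the
$\mathrm{Beta}(\alpha M,(1-\alpha)M)$ law. Consequently, when $\alpha M>1$,
the average run length (ARL) lies between $1/\alpha$ and
$(M-1)/(\alpha M-1)$. Exceedance charts attain the upper bound when $n=1$,
and attain it asymptotically, for any $n$, as $M\to\infty$. We deduce upper
bounds for independent, identically distributed sample sizes and for
EWMA-like charts. For $m\ge n$, we also give chart-specific bounds that
converge to the ARL whenever it is finite. Finally, we characterise the
finite moments of the run length by a covering problem, solve it for
Kolmogorov--Smirnov charts, and show that, when $m+1\ge5n$, the largest
false-alarm rate compatible with an infinite ARL is exactly $n/(m+n)$.
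\end{abstract}

\section{Introduction}

Nonparametric control charts are usually run in two phases. A reference
sample of size $m$ is collected while the process is in control (IC), and
each later sample, of size $n$, is compared with it by a two-sample rank
test; see \citet{CG2019} for an overview. For continuous data, the
false-alarm rate (FAR) $\alpha$ of one comparison is known exactly. The
average run length (ARL) is harder to obtain, because all of the comparisons
share the reference sample.

\citet{NW2026} study charts that signal when a $p$-value is small. They show
that validity of the $p$-values alone gives $\ARL\ge(1+\alpha^{-1})/2$, with
a similar bound for the expected time to the $k$th false alarm (the
$k$-ARL). Their two-phase charts run for much longer than this. At nominal
level $0.01$, where the bound is $50.5$, their Kolmogorov--Smirnov (KS)
chart has simulated ARLs between $1318$ and $1664$. Since unintended
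conservativeness delays detection, it is natural to ask the opposite
question: how large can the ARL of a two-phase chart be, given only its FAR?

For individual observations compared with reference order statistics, the
answer is classical. The FAR given the reference sample has a beta law,
which determines the run length distribution \citep{WR1996}, and the same
law describes the conditional error of split conformal prediction
\citep{Vovk2012,Bates2023}. For $n>1$, the results that we know of treat one
statistic at a time. \citet{CVV2004} obtain the ARL of precedence charts,
with conditions for its finiteness. \citet{CV2008} compute the ARL of the
Mann--Whitney chart by simulation, and point out that the approximation
$\ARL\approx1/\alpha$ cannot be relied on without knowing how large $m$ must
be. The inequality $\ARL\ge1/\alpha$ is a standard consequence of Jensen's
inequality \citep[cf.][]{Chak2000}. We have found no upper bound that applies
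to all rank tests.

In this work, we obtain such a bound. For independent observations from a
common continuous distribution, every rank chart satisfies
\begin{equation}
\alpha-\frac{n}{m+1}\le\frac{1}{\ARL}\le\alpha,\label{eq:headline}
\end{equation}
where $1/\infty=0$. This follows from a comparison of distributions. With
$M=(m+1)/n$, the conditional FAR of any rank test is dominated in convex
order by the $\mathrm{Beta}(\alpha M,(1-\alpha)M)$ law. The classical beta
law thus bounds every rank chart, once the reference sample is measured in
units of $n$ observations. For no pair $(m,n)$ can $M$ be replaced by $M+1$.

Inequality (\ref{eq:headline}) bounds the ARL from above only when
$\alpha>n/(m+1)$, which excludes the designs with $n\approx m$ simulated by
\citet{NW2026}. A restriction of this kind cannot be avoided, since there are
always charts with FAR $n/(m+n)$ and infinite ARL. We show that this is the
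exact threshold when $m+1\ge5n$. Below the threshold the answer depends on
the test. We determine which moments of the run length are finite for any
rank chart and, when $m\ge n$, we bound any finite ARL to arbitrary precision
using expectations of bounded variables.

The conditional FAR is a polynomial of degree $n$ in a Dirichlet vector. This
representation also underlies the P\'olya urn description of conformal
$p$-values by \citet{Gazin2024}. Linear functionals of Dirichlet vectors are
well understood \citep{CR1990,Perrault2024}. For general $n$, the variance
bound contained in our comparison can be read from the spectrum of the
Dirichlet--multinomial Gibbs sampler \citep{KZ2009}, and the role of $m/n$
recalls the bounds for $U$-statistics of \citet{Hoeffding1963}. The ARL,
however, is a negative moment, which such bounds do not control. Our starting
point is a log-concavity property obtained from the theorem of
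\citet{Prekopa1973}. It is a real-variable counterpart of the convexity of the
quantised Ding functional in K\"ahler geometry \citep[see][]{RTZ2021}. The
main step is to convert this property into a pointwise bound on the Stein
kernel of the conditional FAR.

Section 2 sets out the framework, the beta comparison and the run length
bounds. Section 3 concerns infinite ARLs. Examples are given in Section 4 and
open questions in Section 5. The Appendix contains the proofs.

\section{Main results}

\subsection{Technical setup}

Let $\mathbf{X}_{0}$ be a reference sample of size $m\ge1$, and let
$\mathbf{X}_{1},\mathbf{X}_{2},\dots$ be monitored samples of size $n\ge1$.
Under the IC measure $\Pz$, with expectation $\Ez$ and covariance $\cov$, all
observations are independent and identically distributed (IID) with a
continuous distribution function on $\mathbb{R}$. We write $|x|$ for the sum
of the coordinates of a nonnegative vector $x$, and we set
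\[
M=\frac{m+1}{n}.
\]

The reference values cut the line into cells $0,\dots,m$, numbered from the
left. The vector $\mathbf{W}=(W_{0},\dots,W_{m})$ of cell probabilities is
uniform on the unit simplex. Let $\mathbf{N}_{t}$ count the observations of
$\mathbf{X}_{t}$ in each cell. It takes values in
\[
\mathbb{A}=\bigl\{a\in\{0,1,\dots\}^{m+1}:|a|=n\bigr\}.
\]
Given $\mathbf{X}_{0}$, the $\mathbf{N}_{t}$ are IID multinomial with
probabilities $\mathbf{W}$. Unconditionally, each is uniform on $\mathbb{A}$.

A \emph{rank $p$-value} has the form $P_{t}=p(\mathbf{N}_{t},V_{t})$, where
the $V_{t}$ are IID randomisers, independent of the data. This covers the KS,
Mann--Whitney, Cram\'er--von Mises and precedence tests. It also covers
symmetric functions of the conformal $p$-values of a sample, for a fixed
score with a continuous distribution. A \emph{rank chart} raises an alarm
whenever $P_{t}\le c$, for a control limit $c$. Throughout,
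\[
\alpha=\Pz(P_{t}\le c)
\]
is the \emph{attained} FAR, which we assume to lie in $(0,1)$. For a valid
$p$-value, $\alpha\le c$.

Let $\varphi(a)=\Pz\{p(a,V_{1})\le c\}$ and $x^{a}=\prod_{i}x_{i}^{a_{i}}$.
The conditional FAR is
\begin{equation}
\pi=\Pz(P_{t}\le c\mid\mathbf{X}_{0})=f(\mathbf{W}),\qquad
f(x)=\sum_{a\in\mathbb{A}}\varphi(a)\frac{n!}{a_{0}!\cdots a_{m}!}\,x^{a}.
\label{eq:pi}
\end{equation}
Thus $\Ez\pi=\alpha$, and $0<\pi<1$ almost surely. Let $R_{k}$ be the time of
the $k$th alarm, $R=R_{1}$ and $\ARL=\Ez R$. Given $\mathbf{X}_{0}$, the alarms
are IID Bernoulli trials, so $R_{k}$ is negative binomial and, for
$j,k\in\mathbb{N}$,
\begin{equation}
\Ez\prod_{i=0}^{j-1}(R_{k}+i)=\Ez\bigl[\pi^{-j}\bigr]\prod_{i=0}^{j-1}(k+i).
\label{eq:negbin}
\end{equation}
In particular, $\ARL=\Ez[1/\pi]$ and $\Ez R_{k}=k\,\ARL$.

\subsection{Controlling the conditional false-alarm rate}

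We begin with the structural fact on which the bounds of this section rest.

\begin{lem}
\label{lem:logconcave}For every rank chart, the function
\[
H(u)=\Ez\Bigl[\max\bigl\{e^{-u}\pi,\,1-\pi\bigr\}^{-M}\Bigr]
\]
is finite, positive and log-concave on $\mathbb{R}$.
\end{lem}

The exponent $M$ is the one for which the degree of $f$ cancels the
homogeneity of the Dirichlet density. No monotonicity of $\varphi$ is needed.
The lemma leads to our main result.

\begin{thm}
\label{thm:beta}Every rank chart has the following properties.
\begin{enumerate}
\item For each nondecreasing, continuously differentiable
$\psi:[0,1]\to\mathbb{R}$,
\[
\cov\bigl(\pi,\psi(\pi)\bigr)\le\frac{1}{M}\,\Ez\bigl[\pi(1-\pi)\psi'(\pi)\bigr].
\]
\item If $B\sim\mathrm{Beta}(\alpha M,(1-\alpha)M)$, then
$\Ez\Psi(\pi)\le\mathrm{E}\Psi(B)$ for each continuous convex
$\Psi:[0,1]\to\mathbb{R}$.
\end{enumerate}
\end{thm}

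With equality in place of the inequality, part 1 is the Stein identity of the
beta law \citep{GR2013}. The use of Stein kernel bounds to obtain convex
comparisons and tail bounds is well established \citep[see][]{Saumard2019}.
Here, we obtain the following tail bounds.

\begin{prop}
\label{prop:tails}For $x\in(0,1)$, let
$\mathrm{kl}(\alpha,x)=\alpha\log\frac{\alpha}{x}+(1-\alpha)\log\frac{1-\alpha}{1-x}$.
For every rank chart, $\exp\{-M\,\mathrm{kl}(\alpha,x)\}$ is an upper bound
for $\Pz(\pi\ge x)$ when $x>\alpha$, and for $\Pz(\pi\le x)$ when $x<\alpha$.
\end{prop}

\begin{rem}
The proofs use only the form (\ref{eq:pi}), with $0\le\varphi\le1$. They apply
unchanged to a Dirichlet vector with any positive parameters, upon taking $M$
to be the sum of the parameters divided by $n$. On the other hand, it is not
enough for the $p$-values to be distribution-free. If $P_{t}$ is $1/m$ times
the rank of the first reference observation within $\mathbf{X}_{0}$, then
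$P_{t}$ is a valid $p$-value, but $\pi\in\{0,1\}$.
\end{rem}

\subsection{Controlling the ARL and the $k$-ARL}

\begin{thm}
\label{thm:arl}For every rank chart and every integer $t\ge0$,
\begin{equation}
\frac{\alpha M}{M+t}\le\Pz(R=t+1\mid R>t)\le\alpha.\label{eq:hazard}
\end{equation}
If $\alpha M>1$, then, for each $k\in\mathbb{N}$,
\begin{equation}
\frac{k}{\alpha}\le\Ez R_{k}\le k\,\frac{M-1}{\alpha M-1}.\label{eq:arl}
\end{equation}
More generally, for each $j\in\mathbb{N}$ with $j<\alpha M$, the factor
$\Ez[\pi^{-j}]$ in (\ref{eq:negbin}) is at most
$\prod_{i=1}^{j}(M-i)/(\alpha M-i)$.
\end{thm}

The right-hand inequality in (\ref{eq:hazard}) gives $\ARL\ge1/\alpha$ for all
$M$, and so (\ref{eq:headline}) follows. We also obtain a rule for the size of
the reference sample that does not depend on the test: for $\epsilon>0$,
\begin{equation}
m+1\ge\Bigl(1+\frac{1}{\epsilon}\Bigr)\frac{n}{\alpha}
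\quad\text{implies}\quad
\frac{1}{\alpha}\le\ARL\le\frac{1+\epsilon}{\alpha}.\label{eq:size}
\end{equation}

To assess sharpness, define the \emph{exceedance chart of order}
$\ell\in\{1,\dots,m\}$ to raise an alarm whenever some observation of
$\mathbf{X}_{t}$ exceeds the $\ell$th largest reference value.

\begin{prop}
\label{prop:sharp}Consider the exceedance chart of order $\ell$.
\begin{enumerate}
\item If $n=1$, then $\pi\sim\mathrm{Beta}(\alpha M,(1-\alpha)M)$ and
$\alpha M=\ell$. The lower bound in (\ref{eq:hazard}) is attained and, for
$\ell\ge2$, so is the upper bound in (\ref{eq:arl}).
\item If $\ell=1$, then $\alpha=n/(m+n)$, $\ARL=\infty$, and
$\pi\sim\mathrm{Beta}(\alpha M',(1-\alpha)M')$, where $M'=M+1-1/n$.
\item Fix $\ell\ge2$. Along any sequence of pairs $(m,n)$ with $M\to\infty$,
\[
\alpha M\to\ell,\qquad\alpha\,\ARL\to\frac{\ell}{\ell-1},\qquad\text{and}\qquad
\ARL\Big/\frac{M-1}{\alpha M-1}\to1.
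\]
\end{enumerate}
\end{prop}

By part 2 and a comparison of variances, Theorem \ref{thm:beta} fails for every
$(m,n)$ if $M$ is replaced by a number larger than $M+1-1/n$. By part 3, the
constant $1+1/\epsilon$ in (\ref{eq:size}) is asymptotically attained whenever
it is an integer.

\subsection{Variable sample sizes and EWMA-like charts}

The left-hand inequality in (\ref{eq:headline}) extends to two further designs
used by \citet{NW2026}. When sample sizes vary, only their mean matters.

\begin{prop}
\label{prop:vss}Let the sample sizes $(n_{t})_{t\ge1}$ be IID with finite mean
$\bar{n}$, and independent of the observations and the randomisers. Suppose
that a fixed rank test is used for each possible size, and let $\alpha$ be the
overall FAR. Then
\[
\alpha-\frac{\bar{n}}{m+1}\le\frac{1}{\ARL}\le\alpha.
\]
\end{prop}

Next, return to a fixed size $n$ and let the rank $p$-values lie in $(0,1]$.
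For $\lambda\in(0,1)$, $r\ne0$ and $b>0$, define the exponentially weighted
moving average (EWMA)
\[
S_{1}=P_{1}^{r},\qquad S_{t}=\lambda P_{t}^{r}+(1-\lambda)S_{t-1}\quad(t\ge2),
\]
and raise an alarm when $bS_{t}^{1/r}\le c$. The charts
$\tilde{Q}_{\lambda,t}^{(r)}$ and $\bar{Q}_{\lambda,t}^{(r)}$ of
\citet{NW2026} have this form. Let $\alpha_{T}$ be the IC probability of an
alarm by time $T$ when the recursion is instead run for all $t\ge1$ from
$S_{0}=1$.

\begin{prop}
\label{prop:ewma}For each $T\in\mathbb{N}$, the ARL of the EWMA-like chart
satisfies
\[
\frac{1}{\ARL}\ge\frac{\alpha_{T}}{T}-\frac{n}{m+1}.
\]
\end{prop}

A finite-horizon alarm probability therefore bounds the ARL as soon as the
right-hand side is positive. The correction $n/(m+1)$ does not depend on $T$,
$\lambda$ or $r$.

\subsection{Chart-specific bounds}

When $\alpha M\le1$, the ARL of a given chart may still be finite. It is then
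usually estimated by averaging $1/\pi$ over simulated reference samples
\citep{CV2008}. Such an average can miss rare samples for which $\pi$ is very
small. Lemma \ref{lem:logconcave} allows us to bound their contribution. For
$x\in(0,1)$, set
\begin{equation}
L(x)=\Ez\Bigl[\Bigl(\frac{1-x}{1-\pi}\Bigr)^{M}\ind{\pi\le x}\Bigr],\quad
U(x)=\Ez\Bigl[\Bigl(\frac{x}{\pi}\Bigr)^{M}\ind{\pi>x}\Bigr],\quad
\eta=\frac{U}{L+U}.\label{eq:LU}
\end{equation}

\begin{prop}
\label{prop:specific}Let $m\ge n$. A rank chart has a finite ARL if and only if
$M\eta(x)>1$ for some $x\in(0,1)$. For each such $x$,
\begin{equation}
0\le\ARL-\Ez\Bigl[\frac{1}{\max\{\pi,x\}}\Bigr]
\le\frac{x^{-1}+M-1}{M\eta(x)-1}\,\Pz(\pi\le x).\label{eq:specific}
\end{equation}
If the ARL is finite, then $M\eta(x)>1$ for all sufficiently small $x$, and the
right-hand side of (\ref{eq:specific}) tends to zero as $x\downarrow0$.
\end{prop}

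For fixed $x$, these bounds on the ARL involve only means of bounded functions
of $\pi$. Hoeffding's inequality therefore turns IID simulations of $\pi$ into
finite-sample confidence bounds for the ARL, even if $1/\pi$ has infinite
variance.

\section{Finite and infinite run length moments}

For a rank chart, let $\mathbb{A}_{\varphi}=\{a\in\mathbb{A}:\varphi(a)>0\}$ and
define
\begin{equation}
\kappa=\min\Bigl\{|w|:\ w\in[0,\infty)^{m+1},\ \min_{i}w_{i}=0,\
\langle w,a\rangle\ge1\text{ for all }a\in\mathbb{A}_{\varphi}\Bigr\},
\label{eq:kappa}
\end{equation}
with $\kappa=\infty$ if no $w$ is feasible. This is a fractional covering number
of the rejection region, subject to leaving one cell without weight. It is the
smallest value among $m+1$ linear programmes.

\begin{prop}
\label{prop:moments}For every rank chart and each $j\in\mathbb{N}$, we have
$\Ez R^{j}<\infty$ if and only if $j<\kappa$.
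\end{prop}

This is an instance of the Newton polyhedron criterion for integrability
\citep[cf.][]{Howald2001}, and we include a direct proof. Theorem
\ref{thm:arl} and Proposition \ref{prop:sharp} place the supremum of the FARs
of charts with infinite ARL between $n/(m+n)$ and $n/(m+1)$. The covering
problem closes this gap when $M\ge5$.

\begin{thm}
\label{thm:threshold}Let $m+1\ge5n$.
\begin{enumerate}
\item Every rank chart with $\alpha>n/(m+n)$ has a finite ARL.
\item A rank chart with $\alpha=n/(m+n)$ has an infinite ARL if and only if, for
some cell $i$, $\varphi(a)=\ind{a_{i}\ge1}$ for all $a\in\mathbb{A}$.
\item For each $\alpha\in(0,n/(m+n))$, some randomised rank chart has FAR
$\alpha$ and an infinite ARL.
\end{enumerate}
\end{thm}

The threshold is the density in the theorem of \citet{EKR1961} on intersecting
families of $n$-subsets of an $(m+n)$-set, and the extremal regions are the
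analogues of its stars. The proof passes from a fractional cover to the tail of
a weighted sum, a device used by \citet{AHS2012}.

\begin{rem}
\label{rem:small}Some condition on $(m,n)$ is needed. Let $m=2$ and $n=3$, and
raise an alarm when at least two observations fall below the larger reference
value. Then $\alpha=7/10>n/(m+n)$, while $w=(1/2,1/2,0)$ is feasible in
(\ref{eq:kappa}), so that $\ARL=\infty$.
\end{rem}

\section{Example applications}

\subsection{Calibration from the false-alarm rate}

Table \ref{tab:bounds} evaluates (\ref{eq:arl}) for $n=5$. Each row holds for
all rank tests with the stated attained FAR and involves no simulation. In the
last row, the ARL is determined to within $6\%$. For that row, Proposition
\ref{prop:tails} also gives $\Pz(\pi\ge0.02)<0.002$, so that more than $99.8\%$
of reference samples yield a conditional ARL above $50$.

\begin{table}[ht]
\caption{Bounds on the ARL of any rank chart with $n=5$. The fourth column is
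the bound $(1+\alpha^{-1})/2$ of \citet{NW2026}. Upper bounds are rounded up.}
\label{tab:bounds}
\centering
\begin{tabular}{cccccc}
\hline
$\alpha$ & $m$ & $M$ & marginal bound & lower bound & upper bound\\
\hline
0.05 & 999 & 200 & 10.5 & 20 & 22.2\\
0.05 & 1999 & 400 & 10.5 & 20 & 21.0\\
0.01 & 999 & 200 & 50.5 & 100 & 199.0\\
0.01 & 1999 & 400 & 50.5 & 100 & 133.0\\
0.01 & 9999 & 2000 & 50.5 & 100 & 105.3\\
\hline
\end{tabular}
\end{table}

\subsection{Kolmogorov--Smirnov charts}

Let $\mathrm{F}_{0}$ and $\mathrm{F}_{t}$ be the empirical distribution
functions of $\mathbf{X}_{0}$ and $\mathbf{X}_{t}$, and fix $d\in(0,1]$. The
one-sided KS chart raises an alarm when
$\sup(\mathrm{F}_{t}-\mathrm{F}_{0})\ge d$, and the two-sided chart does so when
$\sup|\mathrm{F}_{t}-\mathrm{F}_{0}|\ge d$.

\begin{prop}
\label{prop:ks}Let $J=\lfloor m(1-d)\rfloor$ and
\[
\sigma=\sum_{i=0}^{J}\frac{1}{\lceil n(d+i/m)\rceil}.
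\]
The one-sided KS chart has $\kappa=\sigma$. The two-sided chart has
$\kappa=2\sigma$ if $m\ge2J+2$, and $\kappa=\infty$ otherwise.
\end{prop}

For example, take the fixed sizes $m=n=20$, exact $p$-values and the control
limit $c=0.01$. By the formula of \citet{GK1951}, the one-sided chart has
$d=10/20$ and $\alpha=\binom{40}{10}/\binom{40}{20}\approx0.0061$. Here
$\kappa=\sum_{i=10}^{20}1/i\approx0.77$, so its ARL is infinite. The two-sided
chart has $d=11/20$, $\alpha=2\binom{40}{9}/\binom{40}{20}\approx0.0040$ and
$\kappa=2\sum_{i=11}^{20}1/i\approx1.34$. Its run length has finite mean and
infinite variance, so the usual standard error is not valid for a simulated ARL
of this chart.

\section{Concluding remarks}

For rank charts of IID continuous data, the effect of reusing a reference sample
is bounded in terms of the single number $M=(m+1)/n$. The FAR determines the ARL
to within a small relative error once $\alpha M$ is large, whichever test is
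used. For $\alpha\le n/(m+n)$, it does not even determine whether the ARL is
finite.

Three questions remain open. First, we do not know whether part 1 of Theorem
\ref{thm:threshold} holds for all $m\ge n$; Remark \ref{rem:small} shows that it
can fail when $m=n-1$. Second, for $n>1$, the best concentration parameter in
Theorem \ref{thm:beta} lies in $[M,M+1-1/n]$, and we have not identified it.
Third, all of our bounds concern the IC state. After a change, the cell
probabilities are generally not Dirichlet, and bounds on the detection delay
would require a substitute for Lemma \ref{lem:logconcave}.

\section*{Appendix}

\subsection*{Proofs of technical results}

\subsubsection*{Proof of Lemma \ref{lem:logconcave}}

We use Pr\'ekopa's theorem: if $G:\mathbb{R}\times\mathbb{R}^{m}\to[0,\infty)$ is
log-concave, then so is $u\mapsto\int G(u,y)\,\mathrm{d}y$.

Since $1=e^{u}(e^{-u}\pi)+(1-\pi)$, we have
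\begin{equation}
\max\{e^{-u}\pi,1-\pi\}^{-1}\le1+e^{u},\label{eq:maxbound}
\end{equation}
and so $0<H(u)<\infty$. Let $g(x)=|x|^{n}-f(x)$. By the multinomial theorem, $g$
is the polynomial in (\ref{eq:pi}) with $1-\varphi$ in place of $\varphi$. Both
$f$ and $g$ are homogeneous of degree $n$ with nonnegative coefficients, and
neither is identically zero, because $0<\alpha<1$.

For $y\in\mathbb{R}^{m}$, put $x(y)=(1,e^{y_{1}},\dots,e^{y_{m}})$, and
parametrise the open simplex by $\mathbf{W}=x(y)/|x(y)|$. The map
$y\mapsto(W_{1},\dots,W_{m})$ has Jacobian $\prod_{i=0}^{m}W_{i}$. The uniform law
therefore has density
\begin{equation}
m!\prod_{i=0}^{m}W_{i}=m!\,e^{y_{1}+\dots+y_{m}}\,|x(y)|^{-(m+1)}
\label{eq:density}
\end{equation}
in these coordinates. Moreover, $\pi=f(x(y))/|x(y)|^{n}$ and
$1-\pi=g(x(y))/|x(y)|^{n}$. Since $nM=m+1$, the powers of $|x(y)|$ cancel, and
\[
H(u)=m!\int_{\mathbb{R}^{m}}\exp\Bigl(\sum_{i=1}^{m}y_{i}
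-M\max\bigl\{\log f(x(y))-u,\ \log g(x(y))\bigr\}\Bigr)\mathrm{d}y.
\]
Each of $\log f(x(y))$ and $\log g(x(y))$ is the logarithm of a sum of
exponentials of affine functions of $y$, and is therefore convex. The integrand
is thus log-concave in $(u,y)$, and Pr\'ekopa's theorem applies.

\subsubsection*{Proof of Theorem \ref{thm:beta}}

Recall $L$, $U$ and $\eta$ from (\ref{eq:LU}). We have $L+U>0$,
$L(x)\le\Pz(\pi\le x)$ and $U(x)\le\Pz(\pi>x)$. In particular, $L(0+)=U(1-)=0$. We
first restate Lemma \ref{lem:logconcave} as a lower bound on the density of $\pi$.

\begin{lem}
\label{lem:density}The function $\eta$ is nonincreasing on $(0,1)$. If $\pi$ is
not almost surely constant, then it has a density $h$, and the function
$q(x)=x(1-x)h(x)/M$ satisfies
\begin{equation}
q(x)\ge\eta(x)L(x)=\{1-\eta(x)\}U(x)\quad\text{for almost every }x\in(0,1).
\label{eq:q}
\end{equation}
\end{lem}

\begin{proof}
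Put $e^{u}=x/(1-x)$. Then $e^{-u}\pi>1-\pi$ if and only if $\pi>x$. Hence
\[
H(u)=(1-x)^{-M}\{L(x)+U(x)\}\quad\text{and}\quad H'(u)=M(1-x)^{-M}U(x),
\]
where $H'$ is the right derivative. Differentiation under the expectation is
justified because, by (\ref{eq:maxbound}), the right derivative of the integrand
is at most $M(1+e^{u})^{M}$. Thus
\begin{equation}
(\log H)'(u)=M\eta(x),\label{eq:slope}
\end{equation}
and $\eta$ is nonincreasing by Lemma \ref{lem:logconcave}.

If $f$ is not constant on the simplex, then its gradient along the simplex
vanishes only on a Lebesgue null set. Off that set, $f$ is a local coordinate, so
$\pi$ has a density $h$. We can then write
\[
L(x)=(1-x)^{M}\int_{0}^{x}\frac{h(z)}{(1-z)^{M}}\,\mathrm{d}z,\qquad
U(x)=x^{M}\int_{x}^{1}\frac{h(z)}{z^{M}}\,\mathrm{d}z.
\]
These functions are locally absolutely continuous on $(0,1)$, and almost
everywhere
\begin{equation}
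L'=h-\frac{ML}{1-x},\qquad U'=-h+\frac{MU}{x}.\label{eq:ode}
\end{equation}
It follows that, almost everywhere,
\[
0\ge(L+U)^{2}\eta'=U'L-UL'=-h\,(L+U)+\frac{MLU}{x(1-x)}.
\]
This says that $q\ge LU/(L+U)$, which is (\ref{eq:q}).
\end{proof}

If $\pi$ is constant, then part 1 of the theorem is trivial and part 2 is Jensen's
inequality. We therefore assume that $\pi$ has the density $h$.

Fix $x\in(0,1)$ and write $\eta_{0}=\eta(x)$. By Lemma \ref{lem:density},
\begin{equation}
q(z)\ge\eta_{0}L(z)\ \text{ for a.e. }z<x,\qquad
q(z)\ge(1-\eta_{0})U(z)\ \text{ for a.e. }z>x.\label{eq:twosides}
\end{equation}
Substituting into (\ref{eq:ode}), we obtain
\begin{align*}
\eta_{0}L'(z)&\ge\eta_{0}h(z)-\frac{Mq(z)}{1-z}=(\eta_{0}-z)h(z)
&&\text{for a.e. }z<x,\\
-(1-\eta_{0})U'(z)&\ge(1-\eta_{0})h(z)-\frac{Mq(z)}{z}=(z-\eta_{0})h(z)
&&\text{for a.e. }z>x.
\end{align*}
Integrating over $(0,x)$ and $(x,1)$, and using $L(0+)=U(1-)=0$, gives
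\[
\Ez\bigl[(\eta_{0}-\pi)\ind{\pi\le x}\bigr]\le\eta_{0}L(x),\qquad
\Ez\bigl[(\pi-\eta_{0})\ind{\pi>x}\bigr]\le(1-\eta_{0})U(x).
\]
By (\ref{eq:q}), both right-hand sides are at most $q(x)$ for almost every $x$.
The covariance of $\pi$ and $\ind{\pi>x}$ is a convex combination of the two
left-hand sides:
\[
\cov\bigl(\pi,\ind{\pi>x}\bigr)
=\Pz(\pi>x)\,\Ez\bigl[(\eta_{0}-\pi)\ind{\pi\le x}\bigr]
+\Pz(\pi\le x)\,\Ez\bigl[(\pi-\eta_{0})\ind{\pi>x}\bigr].
\]
We have thus proved the Stein kernel bound
\begin{equation}
\cov\bigl(\pi,\ind{\pi>x}\bigr)\le\frac{x(1-x)}{M}\,h(x)
\quad\text{for a.e. }x\in(0,1).\label{eq:stein}
\end{equation}
Since $\psi(\pi)=\psi(0)+\int_{0}^{1}\psi'(x)\ind{\pi>x}\,\mathrm{d}x$, part 1
follows upon multiplying (\ref{eq:stein}) by $\psi'(x)\ge0$ and integrating.

For part 2, let $C(x)=\Ez[x-\pi]_{+}$, so that $C'(x)=\Pz(\pi\le x)$ and $C''=h$
almost everywhere. The left-hand side of (\ref{eq:stein}) equals
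\[
\Ez\bigl[(\alpha-\pi)\ind{\pi\le x}\bigr]=(\alpha-x)C'(x)+C(x).
\]
For $B$, with density $h_{B}$, the analogue of (\ref{eq:stein}) is an equality.
Indeed, $x(1-x)h_{B}(x)/M$ vanishes at zero and has derivative
$(\alpha-x)h_{B}(x)$. The difference $D(x)=C(x)-\mathrm{E}[x-B]_{+}$ therefore has
an absolutely continuous derivative and satisfies
\[
\frac{x(1-x)}{M}D''(x)\ge(\alpha-x)D'(x)+D(x)\quad\text{a.e.}
\]
Also $D(0)=D(1)=0$, since $\pi$ and $B$ both have mean $\alpha$.

Suppose that $D$ has a positive maximum, at $x_{0}\in(0,1)$. Then $D'(x_{0})=0$,
and the right-hand side above is positive on a neighbourhood of $x_{0}$. So $D'$
is strictly increasing on that neighbourhood, which is impossible at a maximum.
Hence $D\le0$. Every continuous convex function on $[0,1]$ is a uniform limit of
affine functions plus nonnegative combinations of the maps $z\mapsto[x-z]_{+}$, and
part 2 follows.

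\subsubsection*{Proof of Proposition \ref{prop:tails}}

For $s>-1$, the map $z\mapsto(1+sz)^{-M}$ is convex on $[0,1]$. The substitution
$v=(1+s)z/(1+sz)$ in the beta integral gives
$\mathrm{E}(1+sB)^{-M}=(1+s)^{-\alpha M}$. By Theorem \ref{thm:beta},
\[
\Ez(1+s\pi)^{-M}\le(1+s)^{-\alpha M}.
\]
Choose $1+s=\alpha(1-x)/\{(1-\alpha)x\}$, so that $1+sx=(1-x)/(1-\alpha)$. The map
is increasing when $x>\alpha$ and decreasing when $x<\alpha$. In each case,
Markov's inequality bounds the stated probability by
$(1+sx)^{M}(1+s)^{-\alpha M}=\exp\{-M\,\mathrm{kl}(\alpha,x)\}$.

\subsubsection*{Proof of Theorem \ref{thm:arl}}

We have $\Pz(R>t)=\Ez(1-\pi)^{t}$ and $\Pz(R=t+1)=\Ez[\pi(1-\pi)^{t}]$. Take
$\psi(z)=-(1-z)^{t}$ in part 1 of Theorem \ref{thm:beta}. As $\psi$ is
nondecreasing, its covariance with $\pi$ is nonnegative, and so
\[
0\le\alpha\,\Pz(R>t)-\Pz(R=t+1)\le\frac{t}{M}\,\Pz(R=t+1).
\]
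This is (\ref{eq:hazard}).

The function $z^{-j}$ is the increasing limit, as $\epsilon\downarrow0$, of the
continuous convex functions obtained by replacing it on $[0,\epsilon]$ with its
tangent at $\epsilon$. Part 2 of Theorem \ref{thm:beta} and monotone convergence
give, for $j<\alpha M$,
\[
\Ez\bigl[\pi^{-j}\bigr]\le\mathrm{E}\bigl[B^{-j}\bigr]
=\frac{\Gamma(\alpha M-j)\,\Gamma(M)}{\Gamma(\alpha M)\,\Gamma(M-j)}
=\prod_{i=1}^{j}\frac{M-i}{\alpha M-i}.
\]
The case $j=1$, Jensen's inequality and (\ref{eq:negbin}) yield (\ref{eq:arl}).

\subsubsection*{Proof of Proposition \ref{prop:sharp}}

Here $\pi=1-(1-Y)^{n}$, where
$Y=W_{m-\ell+1}+\dots+W_{m}\sim\mathrm{Beta}(\ell,m+1-\ell)$. When $n=1$, we have
$\pi=Y$, and part 1 follows from the moments of the beta law.

When $\ell=1$, we have $\Pz(1-\pi\le z)=z^{m/n}$, and so
$\pi\sim\mathrm{Beta}(1,m/n)$. This law has mean $n/(m+n)$, its parameters sum to
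$M'$, and its density is bounded away from zero near the origin. This proves part
2.

For part 3, note that $nY-n^{2}Y^{2}/2\le\pi\le nY$. Using $\Ez Y=\ell/(m+1)$,
$\Ez Y^{2}\le\ell(\ell+1)/(m+1)^{2}$ and $\Ez[1/Y]=m/(\ell-1)$, we obtain
\[
\ell-\frac{\ell(\ell+1)}{2M}\le\alpha M\le\ell\quad\text{and}\quad
\ARL\ge\frac{m}{m+1}\cdot\frac{M}{\ell-1}.
\]
If $M\to\infty$, then $m\to\infty$ and $\alpha M\to\ell$. This lower bound on the
ARL and the upper bound in (\ref{eq:arl}) are then both asymptotic to
$M/(\ell-1)$, and the three limits follow.

\subsubsection*{Proof of Proposition \ref{prop:vss}}

Let $v_{n}=\Pz(n_{t}=n)$. Let $\pi_{n}$ be the conditional FAR of the test for size
$n$, and put $\beta_{n}=1/\Ez[1/\pi_{n}]$. Given $\mathbf{X}_{0}$, the alarms are
IID with probability $\pi=\sum_{n}v_{n}\pi_{n}$, so $\ARL=\Ez[1/\pi]\ge1/\alpha$.

Inequality (\ref{eq:headline}) also holds, trivially, for tests with FAR $0$ or
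$1$. It gives $\beta_{n}\ge\Ez\pi_{n}-n/(m+1)$, and hence
\[
\beta=\sum_{n}v_{n}\beta_{n}\ge\alpha-\frac{\bar{n}}{m+1}.
\]
If $\beta=0$, there is nothing to prove. Otherwise, the Cauchy--Schwarz inequality
gives $\beta^{2}\le\pi\sum_{n:\beta_{n}>0}v_{n}\beta_{n}^{2}/\pi_{n}$. Dividing by
$\pi$ and taking expectations yields $\beta^{2}\,\ARL\le\beta$, that is,
$1/\ARL\ge\beta$.

\subsubsection*{Proof of Proposition \ref{prop:ewma}}

Divide time into consecutive blocks of length $T$. On each block, define $S_{t}'$
by the EWMA recursion, started from the value $1$ immediately before the block. If
$r>0$, then all $P_{t}^{r}$ and $S_{t}$ are at most $1$, and induction gives
$S_{t}\le S_{t}'$ for all $t$. If $r<0$, then they are at least $1$, and
$S_{t}\ge S_{t}'$. In both cases $S_{t}^{1/r}\le(S_{t}')^{1/r}$. The run length is
therefore at most $TR'$, where $R'$ is the index of the first block in which the
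restarted chart signals.

Given $\mathbf{X}_{0}$, the blocks signal independently and with a common
probability. Whether a block signals depends only on its $T$ count vectors and its
randomisers. Given their sum, the law of these count vectors does not depend on
$\mathbf{W}$. The common probability thus has the form (\ref{eq:pi}), with $nT$ in
place of $n$, and its mean is $\alpha_{T}$. By (\ref{eq:headline}),
$1/\Ez R'\ge\alpha_{T}-nT/(m+1)$. Dividing by $T$ completes the proof.

\subsubsection*{Proof of Proposition \ref{prop:specific}}

Since $m\ge n$, we have $M>1$. If $\pi$ is constant, then $\eta(x)=\ind{x<\alpha}$
and all of the claims are immediate. Otherwise, let $h$ be the density of $\pi$.

Suppose that $\theta=M\eta(x)>1$. By (\ref{eq:twosides}),
$L(z)\le z(1-z)h(z)/\theta$ for almost every $z<x$. For such $z$, (\ref{eq:ode})
gives
\[
\Bigl(\frac{L(z)}{z}\Bigr)'=\frac{h(z)}{z}-\frac{L(z)}{z^{2}}-\frac{ML(z)}{z(1-z)}
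\ge\Bigl\{\frac{\theta-1}{z}-(M-1)\Bigr\}\frac{h(z)}{\theta}.
\]
Integrate over $[\epsilon,x]$, discard the term $-L(\epsilon)/\epsilon\le0$, and
let $\epsilon\downarrow0$. As $L(x)\le\Pz(\pi\le x)$, we obtain
\[
(\theta-1)\,\Ez\Bigl[\frac{1}{\pi}\ind{\pi\le x}\Bigr]
\le\Bigl(\frac{\theta}{x}+M-1\Bigr)\Pz(\pi\le x).
\]
The middle term of (\ref{eq:specific}) equals $\Ez[(1/\pi-1/x)\ind{\pi\le x}]$, so
(\ref{eq:specific}) follows and the ARL is finite.

Conversely, suppose that $\Ez[1/\pi]<\infty$. For $u\le0$, (\ref{eq:maxbound}) gives
\[
e^{-u}\max\{e^{-u}\pi,1-\pi\}^{-M}\le\frac{1}{\pi}\min\Bigl\{2,\frac{e^{u}}{\pi}\Bigr\}^{M-1}.
\]
By dominated convergence, $e^{-u}H(u)\to0$ as $u\to-\infty$. If $M\eta\le1$
throughout $(0,1)$, then (\ref{eq:slope}) would give $e^{-u}H(u)\ge H(0)>0$ for all
$u\le0$. Hence $M\eta(x_{0})>1$ for some $x_{0}$, and by monotonicity
$M\eta(x)\ge M\eta(x_{0})$ for all $x\le x_{0}$. Finally,
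$\Pz(\pi\le x)/x\le\Ez[\pi^{-1}\ind{\pi\le x}]\to0$ as $x\downarrow0$, which proves
the last claim.

\subsubsection*{Proof of Proposition \ref{prop:moments}}

By (\ref{eq:negbin}), $\Ez R^{j}$ is finite if and only if $\Ez[\pi^{-j}]$ is
finite. On the event that $W_{i}$ is the largest coordinate of $\mathbf{W}$, put
$y_{l}=\log(W_{i}/W_{l})$ for $l=0,\dots,m$. Then $y$ ranges over the
$m$-dimensional cone $\mathbb{K}_{i}=\{y\in[0,\infty)^{m+1}:y_{i}=0\}$, and
$W_{l}=W_{i}e^{-y_{l}}$ with $1/(m+1)\le W_{i}\le1$.

Let $\chi(y)=\min_{a\in\mathbb{A}_{\varphi}}\langle y,a\rangle$. Up to factors that
are bounded above and below by positive constants, $\pi$ equals $e^{-\chi(y)}$ and,
by (\ref{eq:density}), the density of $y$ equals $e^{-|y|}$. Thus $\Ez[\pi^{-j}]$ is
finite if and only if
\[
\int_{\mathbb{K}_{i}}\exp\{j\chi(y)-|y|\}\,\mathrm{d}y<\infty\quad\text{for each }i.
\]
By (\ref{eq:kappa}) and homogeneity, $\chi(y)\le|y|/\kappa$ on each cone. The
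integrals therefore converge when $j<\kappa$.

If $j\ge\kappa$, take a minimiser $w$ in (\ref{eq:kappa}). It is nonzero and lies in
some $\mathbb{K}_{i}$. For $y=sw+z$, with $s\ge0$ and
$z\in\mathbb{K}_{i}\cap[0,1]^{m+1}$, we have $\chi(y)\ge s$ and $|y|\le\kappa s+m$.
The integrand is thus at least $e^{-m}$ on a subset of $\mathbb{K}_{i}$ of infinite
measure.

\subsubsection*{Proof of Theorem \ref{thm:threshold}}

By Proposition \ref{prop:sharp} and the exchangeability of $\mathbf{W}$, each chart
with $\varphi(a)=\ind{a_{i}\ge1}$ has FAR $n/(m+n)$ and an infinite ARL. Multiplying
$\varphi$ by a constant in $(0,1)$ proves part 3. For parts 1 and 2, it remains to
show that no other chart has both $\alpha\ge n/(m+n)$ and an infinite ARL.

For such a chart, Proposition \ref{prop:moments} gives $\kappa\le1$. After scaling up
a minimiser, we have a vector $w\ge0$ with $|w|=1$ and $\langle w,a\rangle\ge1$ on
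$\mathbb{A}_{\varphi}$. Write $\mathbf{N}_{1}=(N_{0},\dots,N_{m})$ and
$Z=\langle w,\mathbf{N}_{1}\rangle$, so that $\alpha\le\Pz(Z\ge1)$. Put
\[
\rho=\frac{n}{m+1}\le\frac{1}{5},\qquad\mu=\frac{n(n-1)}{(m+1)(m+2)}\le\rho^{2}.
\]
The Dirichlet--multinomial moments are $\Ez N_{l}=\rho$, $\Ez[N_{l}(N_{l}-1)]=2\mu$
and $\Ez[N_{l}N_{l'}]=\mu$ for $l\ne l'$. Let $w_{i}$ be the largest coordinate of
$w$.

First, suppose that $w_{i}\le1/2$. Then $s=\sum_{l}w_{l}^{2}\le1/2$. The variable $Z$
has mean $\rho$ and variance
\[
v=s\rho+(1+s)\mu-\rho^{2}\le s\rho(1+\rho)\le\tfrac{3}{5}\rho\le\rho(1-\rho)^{2}.
\]
Cantelli's inequality gives $\Pz(Z\ge1)\le v/\{v+(1-\rho)^{2}\}\le\rho/(1+\rho)$.

Next, suppose that $1/2<w_{i}<1$. Let $Z'=(Z-w_{i}N_{i})/(1-w_{i})$, which is a convex
combination of the other counts. If $Z\ge1$, then either $N_{i}\ge2$, or $N_{i}=1$ and
$Z'\ge1$, or $N_{i}=0$ and $Z'\ge2$. In each case,
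$N_{i}(N_{i}-1)+N_{i}Z'+Z'\ge2$. By Markov's inequality,
\[
\Pz(Z\ge1)\le\frac{3\mu+\rho}{2}\le\tfrac{4}{5}\rho\le\frac{\rho}{1+\rho}.
\]

Since $\rho/(1+\rho)=n/(m+n+1)<\alpha$, neither case can occur. Hence $w_{i}=1$, and
so $\varphi(a)\le\ind{a_{i}\ge1}$ on $\mathbb{A}$. Under the uniform law on
$\mathbb{A}$, the two sides have means $\alpha\ge n/(m+n)$ and $n/(m+n)$,
respectively. They are therefore equal at every $a$.

\subsubsection*{Proof of Proposition \ref{prop:ks}}

Put $b_{i}=\lceil n(d+i/m)\rceil$. Then $J\le m-1$, and
$1\le b_{0}\le\dots\le b_{J}\le n$, while $b_{i}>n$ for $i>J$. When
$\mathbf{N}_{t}=a$,
\[
\sup(\mathrm{F}_{t}-\mathrm{F}_{0})
=\max_{0\le i\le m}\Bigl(\frac{a_{0}+\dots+a_{i}}{n}-\frac{i}{m}\Bigr).
\]
The one-sided chart therefore signals if and only if $a_{0}+\dots+a_{i}\ge b_{i}$ for
some $i\le J$.

Let $w$ be feasible in (\ref{eq:kappa}), with $w_{z}=0$. Placing all $n$ observations
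in cell $z$ cannot cause a signal, so $z>J$. For $i\le J$, placing $b_{i}$
observations in cell $i$ and the rest in cell $z$ does cause a signal, so
$w_{i}\ge1/b_{i}$. Hence $\kappa\ge\sigma$. Conversely, set $w_{i}=1/b_{i}$ for
$i\le J$ and $w_{i}=0$ otherwise. This vector is nonincreasing, so
$a_{0}+\dots+a_{i}\ge b_{i}$ implies $\langle w,a\rangle\ge1$. It is feasible, and
$\kappa=\sigma$.

The rejection region of the two-sided chart is the union of the one-sided region and
its image under the reflection $i\mapsto m-i$. The same argument shows that a feasible
$w$ can vanish only in cells $z$ with $J<z<m-J$, and that $w_{i},w_{m-i}\ge1/b_{i}$ for
$i\le J$. If $m\le2J+1$, there is no such cell and $\kappa=\infty$. If $m\ge2J+2$, the
two sets of end cells are disjoint, so $\kappa\ge2\sigma$. Equality is attained by
taking $w_{i}=w_{m-i}=1/b_{i}$ for $i\le J$, and zero weight in the remaining cells.

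\end{document}
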